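# How Much Clipping Can Error Feedback Tolerate? A Logarithm, or Its Square under Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Clip21-GD of Khirirat et al. [1] is the error feedback method EF21 with its contractive compressor replaced by clipping. The replacement has a cost: the admissible stepsize depends on the starting point. We ask which clipping rules avoid this cost, and answer the question for all monotone radial operators $\Psi(w)=w/t(\|w\|)$.

Up to absolute constants, the largest stepsize that works from every starting point is $1/(L\Lambda_1)$ for $L$-smooth nonconvex clients and $1/(L\Lambda_2)$ for convex clients. Here $\Lambda_1$ and $\sqrt{\Lambda_2}$ are the largest increments of $t$ and $\sqrt t$ over an interval $[r,2r]$, taken to be at least 1. Hence a vector of norm $r$ may be shrunk by a factor of order $\log r$ in general, by a factor of order $\log^2 r$ under convexity, and by no more. In particular, contractivity is not necessary for EF21, but no operator in this family with bounded output works. Clip21-GD itself diverges for every stepsize, from every distant starting point, on three strongly convex clients with condition numbers arbitrarily close to 1.

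## 1 Introduction

Clipping bounds the influence of each client, which makes it a basic tool in private training. It also biases the average of heterogeneous gradients. Khirirat et al. [1] removed this bias with the EF21 mechanism [2]. We study how far their guarantee can be improved, either by a better analysis or by a gentler clipping rule.

### 1.1 The problem

We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where every $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz, and $f_{\inf}:=\inf f>-\infty$. We speak of *convex clients* if every $f_i$ is also convex and bounded below. Write $F_0:=f(x_0)-f_{\inf}$ and $B:=\max_i\|\nabla f_i(x_0)\|$.

### 1.2 Error feedback with soft clipping

Let $t:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing, and equal to 1 on $[0,\tau]$ for some $\tau>0$. Assume that $\psi(r):=r/t(r)$ is nondecreasing. We call
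$$\Psi(w):=\frac{w}{t(\|w\|)}$$
a *soft clipping operator*. Note that $\|\Psi(w)\|=\psi(\|w\|)$. We study the method
$$w_k^i=\nabla f_i(x_k)-v_{k-1}^i,\qquad v_k^i=v_{k-1}^i+\Psi(w_k^i),\qquad x_{k+1}=x_k-\gamma v_k, \tag{1}$$
where $v_k:=\frac1n\sum_i v_k^i$. Unless stated otherwise, the initial shifts are $v_{-1}^i=0$, as in the theorems of [1]. The choice $t(r)=\max\{1,r/\tau\}$ gives Clip21-GD.

### 1.3 Dependence of the stepsize on the starting point

For $B\ge2\tau$, the $O(1/K)$ rate of [1, Theorem 5.6] requires
$$\gamma=O\left(\min\left\{\frac{\tau}{LB},\ \frac{\tau^2}{L^2F_0}\right\}\right).$$
Neither gradient descent (GD) nor EF21 needs a stepsize that depends on $x_0$.

**Definition 1.1.** A stepsize $\gamma>0$ is *safe* for a class of problems if (1) satisfies $\nabla f(x_k)\to0$ for all $n$ and $d$, every problem in the class, and every $x_0$.

**Example 1.2.** No $\gamma\ge2/L$ is safe, even for convex clients. Take $n=d=1$, $f(x)=x^2/\gamma$ and $x_0=\gamma\tau/4$. Then $|w_k|\le\tau$ and $x_k=(-1)^kx_0$ for all $k$.

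The operator $\Psi$ is a contractive compressor exactly when $t$ is bounded. In that case [2] provides a safe stepsize of order $1/(L\sup t)$. One might expect boundedness of $t$ to be the dividing line. It is not.

## 2 Summary of Contributions

### 2.1 The largest safe stepsize of every operator

Define
$$\Lambda_1:=\max\Big\{1,\ \sup_{r>0}\big(t(2r)-t(r)\big)\Big\},\qquad \Lambda_2:=\max\Big\{1,\ \sup_{r>0}\big(\sqrt{t(2r)}-\sqrt{t(r)}\big)^2\Big\}.$$

**Theorem 2.1 (Main result).** There is an absolute constant $C$ such that the following holds for every soft clipping operator, with the convention $1/\infty=0$.

1. For general clients, every $\gamma\le\frac1{32L\Lambda_1}$ is safe, and no $\gamma>\frac{12}{L\Lambda_1}$ is safe.
2. For convex clients, every $\gamma\le\frac1{4096L\Lambda_2}$ is safe, and no $\gamma>\frac{C}{L\Lambda_2}$ is safe.

Summing the increments over dyadic intervals shows that $\Lambda_1<\infty$ forces $t(r)=O(\log r)$, and that $\Lambda_2<\infty$ forces $t(r)=O(\log^2r)$. Both orders are attained.

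**Table 1.** Largest safe stepsize. Here $\ln_+:=\max\{0,\ln\}$.

| Shrinkage $t(r)$ | General clients | Convex clients | Source |
|---|---|---|---|
| bounded | $\Omega\big(1/(L\sup t)\big)$ | $\Omega\big(1/(L\sup t)\big)$ | [2] |
| arbitrary | $\Theta\big(1/(L\Lambda_1)\big)$ | $\Theta\big(1/(L\Lambda_2)\big)$ | **new** |
| $1+\ln_+(r/\tau)$ | $\Theta(1/L)$ | $\Theta(1/L)$ | **new** |
| $\big(1+\frac12\ln_+(r/\tau)\big)^2$ | none | $\Theta(1/L)$ | **new** |
| $\max\{1,r/\tau\}$ (Clip21-GD) | none | none | **new** |

### 2.2 Fast rates without contractivity

With $t(r)=1+\ln_+(r/\tau)$ and $\gamma=1/(32L)$, method (1) reaches gradient norm $\varepsilon\le\tau$ in $O((LF_0+B^2)/\varepsilon^2)$ iterations (Theorem 4.3). The factors $B/\tau$ and $LF_0/\tau^2$ in the bound of [1] disappear. In exchange, the messages are no longer bounded.

### 2.3 Consequences for Clip21-GD

The restriction $\gamma=O(\tau/(LB))$ of [1] is sharp, even for convex clients (Proposition 5.4). The failure also does not rely on exceptional starting points. On one fixed strongly convex problem, every sufficiently distant $x_0$ leads to divergence (Theorem 5.5).

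## 3 Related Work

### 3.1 Relation to literature on clipping with error feedback

Islamov et al. [3] show that an idealized stochastic version of Clip21 fails under gradient noise, and they repair it with momentum. Their deterministic guarantee still uses $\gamma\le\tau/(12BL)$. Shulgin et al. [4] point out that the stepsize of [1] depends on the unknown $F_0$. They use smoothed normalization at the clients and also normalize the server step. Yu et al. [5] use time-varying smoothed clipping with decreasing stepsizes. These convergence theorems give sufficient conditions for particular operators. We give a necessary and sufficient condition on the operator, and our counterexamples involve no noise.

### 3.2 Relation to literature on tight analyses of error feedback

Berg Thomsen, Taylor and Dieuleveut [6] obtain tight rates and optimal stepsizes for EF21 on strongly convex problems. Their worst case is over all compressors with a given contraction factor, so their result does not cover unbounded $t$. Known divergence examples for variants of EF21 use nonsmooth losses [7] or orthogonalized updates [8].

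### 3.3 Relation to literature on momentum methods

For constant $t$, method (1) is the heavy-ball method. Goujaud, Taylor and Dieuleveut [9] construct heavy-ball cycles by placing the iterates on a circle and interpolating a convex function through them. We borrow this idea, together with the interpolation theorem of [10]. Our cycles exist for arbitrarily small $\gamma L$ and have a different cause: the variation of $t$ along a slightly deformed circle.

Non-quadratic kinetic energies appear in Hamiltonian descent [11], where they define the algorithm. We use one only in the analysis. The Fenchel–Young gap in Appendix A is a standard primal-dual tool, and Appendix E uses an instability function in the sense of Chetaev.

## 4 Convergence under Logarithmic Clipping

### 4.1 Basic properties of soft clipping

Both $\psi(r)$ and $r-\psi(r)=r(1-1/t(r))$ are nondecreasing, so $\psi$ is 1-Lipschitz. Also $t(cr)\le c\,t(r)$ and $\psi(cr)\le c\,\psi(r)$ for $c\ge1$. Define
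$$m_1(r):=\Lambda_1\psi(r),\qquad m_2(r):=2\sqrt{\Lambda_2\,r\psi(r)}.$$

The clients shrink their residuals by different factors. The next lemma bounds the error made by undoing all of them with one common factor $t(M)$.

**Lemma 4.1.** If $\Lambda_j<\infty$, then for all $r,M\ge0$,
$$m_j(M)\,|r-t(M)\psi(r)|\le4\max\{m_j(M),m_j(r)\}^2.$$

### 4.2 Descent and convergence

We treat three regimes:

- **(a)** general clients, $j=1$ and $\gamma\le1/(32L\Lambda_1)$;
- **(b)** convex clients, $j=2$ and $\gamma\le1/(4096L\Lambda_2)$;
- **(c)** a single, possibly nonconvex, client, $j=2$ and $\gamma\le1/(4096L\Lambda_2)$.

Let $S_k:=\frac1n\sum_i m_j(\|w_k^i\|)^2$.

**Lemma 4.2 (Descent lemma).** In each regime there are numbers $\phi_k\ge0$ such that
$$\phi_{k+1}\le\phi_k-\frac\gamma4\big(\|v_k\|^2+256S_k\big).$$
Moreover, $\phi_0\le F_0+128\gamma\Lambda_1^2B^2$ in (a), $\phi_0\le f(x_0)-\frac1n\sum_i\inf f_i$ in (b), and $\phi_0=F_0$ in (c).

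**Theorem 4.3 (Convergence result).** In each regime $\nabla f(x_k)\to0$. If $\hat x_K$ is drawn uniformly from $x_0,\dots,x_{K-1}$, then
$$\mathbf E\|\nabla f(\hat x_K)\|\le2\sqrt{\frac{\phi_0}{\gamma K}}+\frac{\phi_0}{16\gamma\tau K}.$$
In (a) and (c), the same holds for arbitrary initial shifts, with a different finite $\phi_0$.

Regimes (b) and (c) show that the stricter, single-logarithm limit arises only when nonconvexity and heterogeneity occur together.

## 5 Non-Convergence under Stronger Clipping

### 5.1 Nonconvex clients

Three messages can cancel even though the corresponding residuals do not. The server then keeps its velocity while the objective increases.

**Theorem 5.1 (Uphill divergence).** Suppose $\gamma L\,(t(R)-t(R/2))>12$ for some $R$. Then there is a problem with $n=3$ and $d=1$ on which $f(x_k)\to+\infty$ and $f'(x_k)$ is eventually a positive constant.

### 5.2 Convex clients

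Here the mechanism is resonance. If the residual is shorter while the iterate accelerates than while it brakes, then $\Psi$ weakens the braking more than the acceleration. The resulting gain of energy can balance the damping. Put
$$Q(r_0):=\min\{1,\gamma L\}\big(\sqrt{t(2r_0)}-\sqrt{t(r_0)}\big)^2.$$
Below, $C_1$ and $C_2$ are absolute constants.

**Theorem 5.2 (Single-node cycle).** Let $\delta\in(0,1]$ and $Q(r_0)\ge C_1/\delta^4$. There is an $L$-smooth strongly convex $f:\mathbb R^2\to\mathbb R$ with condition number at most $1+\delta$, and a pair $(x_0,v_{-1})$, such that (1) with $n=1$ is periodic and $\|\nabla f(x_k)\|\ge r_0/2$ for all $k$.

Thus regime (c) is tight when all initial shifts are allowed. With additional clients, the cycle can be reached exactly from zero shifts.

**Theorem 5.3 (Zero initial shifts).** Let $Q(r_0)\ge C_2$. There is a problem with convex clients on $\mathbb R^3$, and a point $x_0$ with $B\le6r_0$, such that $\liminf_k\|\nabla f(x_k)\|>0$.

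*Proof of Theorem 2.1.* Safety follows from Theorem 4.3. For the converse statements, Example 1.2 lets us assume $\gamma L<2$. If $\gamma L\Lambda_1>12$, then $\Lambda_1>1$ and Theorem 5.1 applies. If $\gamma L\Lambda_2>C:=2\max\{1,C_2\}$, then $\Lambda_2>1$. Since $\min\{1,\gamma L\}\ge\gamma L/2$, Theorem 5.3 applies. ∎

### 5.3 Hard clipping

**Proposition 5.4 (Sharp stepsize of Clip21-GD).** Fix $\bar B\ge\tau$, and consider convex clients and starting points with $B\le\bar B$. Clip21-GD satisfies $\nabla f(x_k)\to0$ on all such instances if $\gamma\le\tau/(4L\bar B)$. It fails on one of them if $\gamma\ge C_3\tau/(L\bar B)$, where $C_3$ is an absolute constant.

**Theorem 5.5 (Divergence from every distant point).** In polar coordinates $(r,\alpha)$ on $\mathbb R^2$, let
$$f_i=r^2\Big(\tfrac12+\delta\sin\big(\alpha+\ln r+\tfrac{2\pi i}3\big)\Big),\qquad f_i(0)=0,\qquad i=1,2,3.$$
For small $\delta>0$, these functions are $(1-O(\delta))$-strongly convex and $(1+O(\delta))$-smooth, and $f(x)=\frac12\|x\|^2$. There is a constant $C_\delta$ such that, for all $\gamma,\tau>0$ and all $x_0$ with $\|x_0\|\ge C_\delta\tau(\gamma+1/\gamma)$, Clip21-GD satisfies $\liminf_k\|x_k\|/k^2>0$.

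Quadratic growth is the fastest possible, because $\|v_k\|\le(k+1)\tau$.

## 6 Conclusions, Limitations and Extensions

For method (1), the largest safe stepsize is governed by how much the shrinkage factor changes when the norm doubles. Bounded messages are incompatible with a stepsize that is independent of the starting point.

Our lower bounds concern radial operators, constant stepsizes and the plain server step. They do not apply to methods that normalize that step, such as [4]. The logarithmic operators have unbounded output and so give no privacy guarantee by themselves. We have not optimized the constants, and we do not determine the best dependence on $F_0$ in the nonconvex theorem of [1]. Coordinatewise operators and stochastic gradients are natural next cases.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Write $m:=m_j=\ell\psi$, where $\ell=\Lambda_1$ for $j=1$ and $\ell=2\sqrt{\Lambda_2t}$ for $j=2$. In both cases $\ell$ is nondecreasing and $t(\rho)-t(\rho/2)\le\ell(\rho)$ for all $\rho$. We first show that
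$$\psi(r)\,(t(R)-t(r))\le4m(R)\qquad\text{for }0\le r\le R. \tag{2}$$

We may assume $r>0$. Repeated halving of $R$ gives
$$t(R)-t(r)\le\ell(R)\lceil\log_2(R/r)\rceil\le\ell(R)R/r.$$
If $t(r)\ge t(R)/2$, then $\psi(r)\le2r/t(R)$, so the left side of (2) is at most $2m(R)$. Otherwise choose $r'\in(r,R)$ with $t(r')=t(R)/2$. By the first case, the left side is at most
$$\psi(r')t(R)=2\psi(r')(t(R)-t(r'))\le4m(R).$$

Now $|r-t(M)\psi(r)|=\psi(r)|t(r)-t(M)|$. For $r\le M$ the lemma follows directly from (2). For $r>M$, (2) gives
$$m(M)\psi(r)(t(r)-t(M))=\ell(M)\psi(r)\cdot\psi(M)(t(r)-t(M))\le m(r)\cdot4m(r).\qquad∎$$

### A.2 Claims

The function $m$ is continuous and nondecreasing, and $m(0)=0$. It is unbounded because $t(r)=O(\log^2r)$. For $u\ge0$, let $M(u)$ be the least solution of $m(M)=u/16$, and put $T(u):=t(M(u))$. Then $T\ge1$ is nondecreasing, and Lemma 4.1 gives
$$u\,|r-T(u)\psi(r)|\le\tfrac14u^2+64m(r)^2. \tag{3}$$
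Define
$$\mathcal K(v):=\int_0^{\|v\|}(T(u)-1)\,u\,du,\qquad E_k:=f(x_k)-f_{\inf}+\gamma\mathcal K(v_{k-1}).$$

**Claim A.1.** If $\gamma L\le1/2$, then $E_{k+1}\le E_k-\frac\gamma2\|v_k\|^2+64\gamma S_k$.

*Proof.* Let $T_k:=T(\|v_k\|)$ and $e_k:=\frac1n\sum_i\big(w_k^i-T_k\Psi(w_k^i)\big)$. By (1),
$$\nabla f(x_k)=v_k+(T_k-1)(v_k-v_{k-1})+e_k.$$
The integrand defining $\mathcal K$ is nonnegative and nondecreasing. Hence $\mathcal K$ is convex, and $(T_k-1)v_k$ is a subgradient at $v_k$. By (3), $\|v_k\|\|e_k\|\le\frac14\|v_k\|^2+64S_k$. Therefore
$$\langle\nabla f(x_k),v_k\rangle\ge\tfrac34\|v_k\|^2+\mathcal K(v_k)-\mathcal K(v_{k-1})-64S_k.$$
Insert this into the smoothness bound $f(x_{k+1})\le f(x_k)-\gamma\langle\nabla f(x_k),v_k\rangle+\frac\gamma4\|v_k\|^2$. ∎

**Claim A.2.** In each regime there are numbers $P_k\ge-\frac14(f(x_k)-f_{\inf})$ such that
$$P_{k+1}\le P_k+\frac\gamma4\|v_k\|^2-128\gamma S_k.$$

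*Proof.* Write $r_i:=\|w_k^i\|$, so that $\|\nabla f_i(x_k)-v_k^i\|=r_i-\psi(r_i)$.

**Case (a).** Let $H(r):=\int_0^r\psi$ and
$$P_k:=256\gamma\Lambda_1^2\cdot\frac1n\sum_iH(\|w_k^i\|).$$
With $h:=\gamma L\|v_k\|$, smoothness gives $\|w_{k+1}^i\|\le r_i-\psi(r_i)+h$. Since $H$ is nondecreasing and $H'=\psi$ is 1-Lipschitz,
$$H(\|w_{k+1}^i\|)\le H(r_i)+\psi(r_i)(h-\psi(r_i))+\tfrac12(h-\psi(r_i))^2=H(r_i)+\tfrac12h^2-\tfrac12\psi(r_i)^2.$$
Average over $i$ and use $128(\gamma L\Lambda_1)^2\le1/4$.

**Case (b).** Let $D_i(x,v):=f_i(x)+f_i^*(v)-\langle v,x\rangle$, where $f_i^*$ is the convex conjugate. This is the suboptimality of $x$ for the $L$-smooth function $f_i-\langle v,\cdot\rangle$. Hence $D_i(x,v)\ge\|\nabla f_i(x)-v\|^2/(2L)$. Also, $D_i(x,\cdot)$ is convex, is finite at $0$, and vanishes at $\nabla f_i(x)$.

The shift $v_k^i$ is a convex combination of $v_{k-1}^i$ and $\nabla f_i(x_k)$, with weight $1/t(r_i)$ on the latter. Thus
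$$D_i(x_k,v_k^i)\le\Big(1-\frac1{t(r_i)}\Big)D_i(x_k,v_{k-1}^i)\le D_i(x_k,v_{k-1}^i)-\frac{r_i\psi(r_i)}{2L}.$$
Define $P_k$ by
$$4P_k:=\frac1n\sum_iD_i(x_k,v_{k-1}^i)-f(x_k)+f_{\inf}=\frac1n\sum_if_i^*(v_{k-1}^i)-\langle v_{k-1},x_k\rangle+f_{\inf}.$$
Using $x_{k+1}=x_k-\gamma v_k$, we obtain
$$P_{k+1}-P_k\le\frac\gamma4\|v_k\|^2-\frac1{8Ln}\sum_ir_i\psi(r_i)=\frac\gamma4\|v_k\|^2-\frac{S_k}{32L\Lambda_2}. \tag{4}$$
The stepsize condition gives the claim.

**Case (c).** Define $P_k$ by
$$8LP_k:=\|w_k\|^2-\|\nabla f(x_k)\|^2=\|v_{k-1}\|^2-2\langle\nabla f(x_k),v_{k-1}\rangle.$$
The lower bound on $P_k$ follows from $\|\nabla f\|^2\le2L(f-f_{\inf})$. With $r:=\|w_k\|$,
$$8L(P_{k+1}-P_k)=(r-\psi(r))^2-r^2-2\langle\nabla f(x_{k+1})-\nabla f(x_k),v_k\rangle\le-r\psi(r)+2\gamma L\|v_k\|^2.$$
This is (4) again. ∎

### A.3 Proofs of Lemma 4.2 and Theorem 4.3

Set $\phi_k:=E_k+P_k\ge0$ and add the two claims. With zero shifts, $E_0=F_0$. The bounds on $\phi_0$ follow from $H(r)\le r^2/2$ in (a), from $f_i^*(0)=-\inf f_i$ in (b), and from $P_0=0$ in (c). In (a) and (c), the claims did not use the values of the initial shifts.

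Let $G_k:=\|v_k\|^2+256S_k$. Telescoping gives $\sum_kG_k\le4\phi_0/\gamma$. Since $m(\tau)\ge\tau$, Lemma 4.1 with $M=\tau$ gives $r-\psi(r)\le4m(r)^2/\tau$ for $r\ge\tau$. For $r\le\tau$ the left side is zero. Hence
$$\|\nabla f(x_k)\|\le\|v_k\|+\frac{4S_k}\tau\le\sqrt{G_k}+\frac{G_k}{64\tau}.$$
The right side tends to zero. Averaging over $k<K$ and applying Jensen's inequality gives the rate. ∎

## B Proof of Theorem 5.1

Put $h:=\psi(R)$ and $V:=2h/(\gamma L)$. Since $2\psi(R/2)\ge h$, there is $\rho\le R/2$ with $2\psi(\rho)=h$. Then
$$R-2\rho=h\,(t(R)-t(\rho))>6V. \tag{5}$$

**Claim B.1.** There is a finite sequence $(p_l,q_l)$ from $(0,0)$ to $(R,\rho)$ such that $\psi(p_l)=2\psi(q_l)$ and all coordinate increments lie in $[0,h]$.

*Proof.* Given $(p,q)$, let $p':=\min\{p+h,R\}$ and $q':=\min\{q+h,\rho\}$. If $\psi(p')=2\psi(q')$, move to $(p',q')$. If $\psi(p')<2\psi(q')$, then $p'<R$, and we move to $(p',q'')$ with $q''\in[q,q']$ given by the intermediate value theorem. The remaining case is symmetric. Every move reaches $(R,\rho)$ or increases a coordinate by $h$. ∎

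Extend the sequence by repeating $(R,\rho)$. Starting from $x_0=0$, we prescribe the derivatives $a_k^i=f_i'(x_k)$ and interpolate them afterwards.

**STEP 1: Gaining speed.** Initially let $a_k^i=-2V$ for all $i$. The common shift satisfies $v_k\in[-2V,0)$. Its distance to $-2V$ evolves by $r\mapsto r-\psi(r)$ and so tends to zero. Use these derivatives for $k<k_0$, where $k_0\ge1$ is chosen so that $v_{k_0-1}+2V\le\min\{V,h\}$.

**STEP 2: Cancelling the messages.** For $k=k_0+l$ with $l\ge0$, set $w_k^1=p_l$, $w_k^2=w_k^3=-q_l$ and $a_k^i=v_{k-1}^i+w_k^i$. The three messages sum to zero. Hence $v_k=v_{k_0-1}\in[-2V,-V]$, and $x_{k+1}-x_k\ge\gamma V=2h/L$ for all $k\ge k_0-1$.

**STEP 3: Interpolation.** We have $|a_{k_0}^i-a_{k_0-1}^i|\le h$. For $k\ge k_0$,
$$|a_{k+1}^i-a_k^i|=|w_{k+1}^i-w_k^i+\Psi(w_k^i)|\le2h.$$
Let $f_i'$ be the piecewise linear interpolant of the points $(x_k,a_k^i)$, extended by $-2V$ on $(-\infty,0]$. It is $L$-Lipschitz. By (5), far to the right $f'$ equals the constant $v_{k_0-1}+(R-2\rho)/3>0$. So $f$ is bounded below, and $f(x_k)\to+\infty$. ∎

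## C Proof of Theorem 5.2

We use the following result [10, Theorem 4 and Corollary 1].

> For finitely many triples $(z_k,g_k,F_k)$, there is an $\ell$-smooth convex function with values $F_k$ and gradients $g_k$ at the points $z_k$ if and only if $F_j-F_k-\langle g_k,z_j-z_k\rangle\ge\|g_j-g_k\|^2/(2\ell)$ for all $j,k$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $b:=c\delta$ for a sufficiently small absolute constant $c$. All constants in $O(\cdot)$ below are absolute and independent of $c$. Write
$$\sigma:=\min\{1,\sqrt{\gamma L}\},\qquad\Delta:=\sqrt{t(2r_0)}-\sqrt{t(r_0)}.$$
Choose $C_1$ so that the hypothesis gives $\sigma\Delta\ge1024/b^2$.

**STEP 1: Choosing the scale.** At most $2/b$ intervals $[r_1,(1+b)r_1]$ with $r_1\in[r_0,2r_0]$ cover $[r_0,2r_0]$. On one of them $\sqrt t$ increases by at least $b\Delta/2$. For this interval put
$$r:=(1+b/2)r_1\in[r_0,3r_0],\qquad s:=\sqrt{t(r)},\qquad s_\pm:=\sqrt{t((1\pm b/2)r)}.$$
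Then $s_+-s_-\ge b\Delta/2$ and $s_+\le2s$. Also $s\ge\Delta$, because $t(2r_0)\le2t(r_0)$. With $\eta(\rho):=t(r)/t(\rho r)$,
$$p:=\eta(1-b/2)-\eta(1+b/2)=\frac{s^2(s_+^2-s_-^2)}{s_-^2s_+^2}\ge\frac{s_+-s_-}{s_+}\ge\frac{b\Delta}{4s}.$$

Choose a multiple $N$ of 4 with $\theta:=2\pi/N\in[\frac\sigma{4s},\frac\sigma{2s}]$. Set $\lambda:=\theta^2s^2/\gamma$ and $\epsilon:=1/(\theta s^2)\le4/(\sigma s)$. Then
$$\lambda\le L/4,\qquad\theta\le b^2,\qquad\epsilon\le b^2,\qquad bp\ge64\epsilon. \tag{6}$$

**STEP 2: A family of closed orbits.** Call a sequence *antiperiodic* if shifting its index by $N/2$ changes its sign. An antiperiodic sequence $(c_k)$ has exactly one antiperiodic primitive $(y_k)$, with $y_k-y_{k-1}=c_k$, namely $y_k=-\frac12\sum_{j=k+1}^{k+N/2}c_j$. In particular, $\max|y_k|\le\frac N4\max|c_k|$.

For a parameter $a\in[0,b/4]$, let
$$W(\alpha):=(1+a\sin2\alpha)\,e^{\mathrm i(\alpha-b\sin2\alpha)},\qquad W_k:=W(k\theta).$$
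Define antiperiodic sequences by
$$u_k:=\frac{W_k-W_{k-1}}\theta,\qquad y_k-y_{k-1}=\theta\,\eta(|u_k|)u_k,\qquad z_{k+1}-z_k=-\theta y_k.$$
They will be the rescaled residuals, shifts and iterates. Let $d_k:=u_k+\epsilon y_{k-1}-z_k$.

The function $W(\alpha)-e^{\mathrm i\alpha}$ and its first two derivatives are $O(b)$. Hence
$$u_k=\mathrm ie^{\mathrm ik\theta}+O(b),\qquad u_{k+1}-u_k=-\theta e^{\mathrm ik\theta}+O(b\theta).$$
The number $\rho\eta(\rho)=\psi(\rho r)/\psi(r)$ lies between 1 and $\rho$, so $\eta(|u_k|)u_k=\mathrm ie^{\mathrm ik\theta}+O(b)$. Thus the antiperiodic sequence $y_k-e^{\mathrm ik\theta}$ has increments $O(b\theta)$, which gives $y_k=e^{\mathrm ik\theta}+O(b)$. It follows that
$$z_k-\mathrm ie^{\mathrm ik\theta}\ \text{ and }\ d_k\ \text{ have increments }O(b\theta). \tag{7}$$

**STEP 3: Making the circulation vanish.** Let
$$\Gamma(a):=\frac12\sum_{k=1}^N\langle d_k+d_{k+1},z_{k+1}-z_k\rangle.$$
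The contribution of the term $-z_k$ in $d_k$ telescopes to zero. Therefore $\Gamma(a)=-\frac\theta2\sum_k\langle u_k+\epsilon y_{k-1},y_k+y_{k-1}\rangle$. Summation by parts gives
$$\Gamma(a)=\frac12\sum_{k=1}^N\eta(|u_k|)\big(|W_k|^2-|W_{k-1}|^2\big)-2\pi\epsilon\,(1+O(b)). \tag{8}$$
For $a=0$ all $|W_k|$ equal 1, so $\Gamma(0)<0$.

Now let $a=b/4$, and put
$$\zeta_k:=\sin2k\theta-\sin2(k-1)\theta=2\sin\theta\cos((2k-1)\theta).$$
By the law of cosines,
$$\theta^2|u_k|^2=a^2\zeta_k^2+4|W_k||W_{k-1}|\sin^2\frac{\theta-b\zeta_k}2. \tag{9}$$
Pair $k$ with $k':=N/4+1-k$ modulo $N$. Then $|W_{k'}|=|W_{k-1}|$, $|W_{k'-1}|=|W_k|$ and $\zeta_{k'}=-\zeta_k$. Indices with $\zeta_k=0$ contribute nothing to the sum in (8). If $\zeta_k>0$, then $|u_k|\le|u_{k'}|$ by (9), so the pair contributes
$$\tfrac12\big(\eta(|u_k|)-\eta(|u_{k'}|)\big)\big(|W_k|^2-|W_{k-1}|^2\big)\ge0.$$

Since $N$ is large, at least $N/4$ indices satisfy $\zeta_k\ge\theta$; their proportion tends to $1/3$. For these indices, (9) gives
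$$|u_k|^2\le1-\tfrac32b+O(b^2)\le(1-b/2)^2,\qquad|u_{k'}|^2\ge1+\tfrac32b-O(b^2)\ge(1+b/2)^2.$$
Also $|W_k|^2-|W_{k-1}|^2\ge a\theta$. By (6), the first term of (8) is therefore at least
$$\frac N4\cdot\frac{pa\theta}2=\frac{\pi bp}{16}\ge4\pi\epsilon.$$
So $\Gamma(b/4)>0$. Since $\Gamma$ is continuous, we can fix $a$ with $\Gamma(a)=0$.

**STEP 4: Interpolation.** Because $\Gamma(a)=0$, the rule $h_{k+1}-h_k=\frac12\langle d_k+d_{k+1},z_{k+1}-z_k\rangle$ with $h_0=0$ defines an $N$-periodic sequence. For $l=|j-k|\le N/2$, (7) gives
$$|z_j-z_k|\ge l\theta/2,\qquad|d_j-d_k|=O(bl\theta),\qquad h_j-h_k-\langle d_k,z_j-z_k\rangle=O(bl^2\theta^2).$$
Hence there is a positive $\beta=O(b)$ such that, for all $j$ and $k$,
$$|d_j-d_k|\le\beta|z_j-z_k|,\qquad|h_j-h_k-\langle d_k,z_j-z_k\rangle|\le\beta|z_j-z_k|^2.$$

Apply the interpolation theorem with $g_k=d_k+4\beta z_k$, $F_k=h_k+2\beta|z_k|^2$ and $\ell=13\beta$. Its condition holds, since the left side is at least $\beta|z_j-z_k|^2$ and the right side is at most $\frac{25}{26}\beta|z_j-z_k|^2$. Add $\frac{1-4\beta}2|z|^2$ to the interpolant. The resulting function $\Phi$ is $(1-4\beta)$-strongly convex and $(1+9\beta)$-smooth, and $\nabla\Phi(z_k)=u_k+\epsilon y_{k-1}$.

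Finally, set
$$f(x):=\frac{r^2}\lambda\Phi\Big(\frac{\lambda x}r\Big),\qquad x_k:=\frac r\lambda z_k,\qquad v_k:=\epsilon ry_k.$$
Then $\nabla f(x_k)-v_{k-1}=ru_k$, and
$$\Psi(ru_k)=\frac r{s^2}\eta(|u_k|)u_k=v_k-v_{k-1},\qquad x_{k+1}-x_k=-\frac{r\theta}\lambda y_k=-\gamma v_k.$$
So this is a periodic orbit of (1). For small $c$, the condition number of $f$ is at most $1+\delta$, and
$$f\text{ is }2\lambda\text{-smooth},\qquad0.9r\le\|\nabla f(x_k)\|\le1.1r,\qquad\|v_k\|\le2\epsilon r,\qquad\theta,\epsilon\le\tfrac1{200}. \tag{10}$$
Since $2\lambda\le L$, the proof is complete. ∎

## D Proof of Theorem 5.3

One client carries the planar cycle. A group of identical clients pushes the iterate onto it while sliding along a third coordinate. One more client stops the slide.

Let $q:=1200$, $n:=q+2$ and $\gamma':=\gamma/n$, so that $x_{k+1}=x_k-\gamma'\sum_iv_k^i$. For $C_2:=5nC_1$, Appendix C applies with $\delta=1$, stepsize $\gamma'$ and smoothness constant $L/5$. It gives a function $f^\circ$ and a cycle $(x_k^\circ,v_k^\circ)$ satisfying (10), with
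$$\lambda\le L/20,\qquad\gamma'\lambda\epsilon=\theta,\qquad\psi_0:=\psi(r)=\epsilon\theta r.$$
Put $k_0:=\lfloor1/(40\theta)\rfloor\ge1/(50\theta)$.

**STEP 1: The push.** Let $\omega_0:=r$ and $\mu_{-1}:=0$, and define
$$\omega_{k+1}:=\max\Big\{0,\ \omega_k-\psi(\omega_k)-\frac{2(k+1)r}{k_0^2}\Big\},\qquad\mu_k:=\mu_{k-1}+\psi(\omega_k),\qquad a_k:=\omega_k+\mu_{k-1}.$$
For a unit vector $\nu$, a client whose gradients are $a_k\nu$ has residuals $\omega_k\nu$ and shifts $\mu_k\nu$.

For $k\ge k_0$ we have $\omega_k=0$, so $a_k=\mu_{k-1}=:A$ is constant. For $k\le k_0/2$,
$$\omega_k\ge r-k\psi_0-k(k+1)r/k_0^2\ge r/2,$$
and hence $\psi(\omega_k)\ge\psi_0/2$. Consequently, for $0\le k<k_0$,
$$\mu_k\ge\tfrac14(k+1)\psi_0,\qquad0\le a_k-a_{k+1}\le5000(k+1)\theta^2r. \tag{11}$$
In particular, $qA\ge6\epsilon r$.

**STEP 2: The clients.** Write $x=(y,\xi)\in\mathbb R^2\times\mathbb R$. For $c\in\mathbb R^2$ with $\|c\|\le3\epsilon r$, let $\nu:=(c/(qA),\nu_3)$ be the unit vector with $\nu_3\ge\sqrt3/2$. The clients are
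$$f_1=f^\circ(y)-\langle c,y\rangle,\qquad f_2=\chi(\xi),\qquad f_3=\dots=f_n=\varphi(\langle\nu,x\rangle).$$
We first construct the trajectory with the gradients of the last $q$ clients prescribed as $a_k\nu$. Step 5 constructs a function $\varphi$ that produces these gradients.

Write $v_k^1=(\tilde v_k-c,0)$. The planar dynamics is
$$\tilde v_k=\tilde v_{k-1}+\Psi(\nabla f^\circ(y_k)-\tilde v_{k-1}),\qquad y_{k+1}=y_k-\gamma'\big(\tilde v_k-(1-\mu_k/A)c\big). \tag{12}$$
Impose $(y_{k_0},\tilde v_{k_0-1})=(x_0^\circ,v_{-1}^\circ)$. Then (12) follows the cycle for all $k\ge k_0$.

**STEP 3: Reaching zero shifts backward in time.** We solve (12) for $k=k_0-1,\dots,0$, maintaining the bound
$$\|\tilde v_k\|\le2\epsilon r+2(k_0-1-k)\psi_0\le3\epsilon r.$$
The second equation of (12) determines $y_k$, and $\|y_k-x_0^\circ\|\le6\gamma'\epsilon rk_0\le0.15r/\lambda$. By (10), the vector $\nabla f^\circ(y_k)-\tilde v_k$ therefore has norm in $[r/2,3r/2]$.

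The continuous function $\rho-\psi(\rho)=\rho(1-1/t(\rho))$ is strictly increasing where it is positive, and it exceeds $3r/2$ at $\rho=2r$. So the equation
$$w-\Psi(w)=\nabla f^\circ(y_k)-\tilde v_k$$
has a unique solution. This solution depends continuously on the right side and satisfies $\|w\|\le2r$. Put $\tilde v_{k-1}:=\tilde v_k-\Psi(w)$. This solves the first equation of (12), and $\|\Psi(w)\|\le2\psi_0$ maintains the bound.

Thus $c\mapsto\tilde v_{-1}$ maps the disc of radius $3\epsilon r$ continuously into itself. By Brouwer's theorem it has a fixed point, which we take as $c$. Then $v_{-1}^1=0$, and $\|v_k^1\|\le2(k+1)\psi_0$ for $k<k_0$.

**STEP 4: Stopping the slide.** Let $x_0:=(y_0,0)$, and compute $x_1,\dots,x_{k_0}$ with $v_k^2=0$. By (11), for $k<k_0$,
$$\langle\nu,x_k-x_{k+1}\rangle\ge\gamma'(q/4-2)(k+1)\psi_0=298(k+1)\theta^2r/\lambda. \tag{13}$$
Choose $\Xi>\max_{k\le k_0}|\xi_k|$ so large that $\langle\nu,(y,\xi)\rangle\le\langle\nu,x_{k_0}\rangle$ whenever $y$ is on the cycle and $\xi\le-\Xi$. Define
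$$\chi'(\xi):=\max\big\{-qA\nu_3,\ \min\{0,L(\xi+\Xi)\}\big\}.$$
Then $\chi$ is convex, $L$-smooth and bounded below. The shift of client 2 is $(0,0,\beta_k)$ with $\beta_k\in[-qA\nu_3,0]$, and it is zero until $\xi_k<-\Xi$.

For $k\ge k_0$ we have $\xi_k-\xi_{k+1}=\gamma'(qA\nu_3+\beta_k)\ge0$. As long as $\xi_k\ge-\Xi$, we also have
$$\langle\nu,x_k-x_{k+1}\rangle\ge\gamma'(qA\nu_3^2-\epsilon r)>0.$$
Together with the choice of $\Xi$, this shows that $\langle\nu,x_k\rangle\le\langle\nu,x_{k_0}\rangle$ for all $k\ge k_0$.

The sequence $\xi_k$ is bounded. Otherwise $\chi'(\xi_k)=-qA\nu_3$ for all large $k$. The numbers $qA\nu_3+\beta_k$ would then decay geometrically and be summable, a contradiction.

**STEP 5: Interpolation.** Let $\varphi'$ interpolate the points $(\langle\nu,x_k\rangle,a_k)$, $0\le k\le k_0$, linearly. Extend it by the constant $r$ to the right. To the left, extend it by the constant $A$ down to $\inf_k\langle\nu,x_k\rangle$, and with slope $L$ beyond that point. By (11) and (13), the interpolating slopes lie in $[0,17\lambda]\subset[0,L]$. So $\varphi$ is convex, $L$-smooth and bounded below, and $\varphi'(\langle\nu,x_k\rangle)=a_k$ for all $k$.

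We have constructed a run of (1) from zero shifts with $B\le2r\le6r_0$. For $k\ge k_0$, the planar part of $n\nabla f(x_k)$ is $\nabla f^\circ(y_k)$, whose norm is at least $0.9r$. ∎

## E Proofs for Section 5.3

### E.1 Proof of Proposition 5.4

The positive part adapts the finite-time argument of [1, Proposition 5.5]. Let $k_1:=\lceil2(\bar B-\tau)/\tau\rceil$. For $k\le k_1$ we have $\|v_k\|\le(k+1)\tau\le2\bar B$. Whenever $\|v_k\|\le2\bar B$,
$$\|w_{k+1}^i\|\le\max\{0,\|w_k^i\|-\tau\}+\tau/2.$$
Hence $\|w_{k_1}^i\|\le\tau$ for all $i$, and $v_{k_1}=\nabla f(x_{k_1})$. A GD step with $\gamma\le1/L$ on a convex function does not increase the gradient norm. By induction, clipping stays inactive and the method coincides with GD from step $k_1$ on.

For the negative part, Example 1.2 covers $\gamma L\ge2$. Otherwise $\bar B>C_3\tau/2$, so $r_0:=\bar B/6\ge\tau$ when $C_3\ge12$. Then
$$Q(r_0)\ge\frac{\gamma L}2(\sqrt2-1)^2\frac{\bar B}{6\tau}\ge C_2$$
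for large enough $C_3$, and Theorem 5.3 applies. ∎

### E.2 Proof of Theorem 5.5

Let $\beta_i:=\alpha+\ln r+2\pi i/3$. The function $r^2\sin\beta_i$ has gradient $O(r)$ and bounded second derivatives away from the origin. This gives the smoothness and convexity claims. The three sines sum to zero, so $f=\frac12\|x\|^2$.

**STEP 1: The clipped gradients exert a torque.** In the polar frame,
$$\nabla f_i=r\,\big(1+2\delta\sin\beta_i+\delta\cos\beta_i,\ \delta\cos\beta_i\big).$$
The angular component of $\nabla f_i/\|\nabla f_i\|$ is therefore
$$\delta\cos\beta_i-\delta^2\cos\beta_i(2\sin\beta_i+\cos\beta_i)+O(\delta^3).$$
Its average over $i$ is $-\delta^2/2+O(\delta^3)\le-2c$, where $c:=\delta^2/8$.

For hard clipping, $\Psi(w)/\tau=w/\max\{\|w\|,\tau\}$. Hence, for $a\ne0$,
$$\Big\|\frac{\Psi(a-v)}\tau-\frac a{\|a\|}\Big\|\le\frac{2\|v\|+\tau}{\|a\|}.$$
Put $z_k:=x_k/(\gamma\tau)$ and $u_k:=v_k/\tau$, so that $z_{k+1}=z_k-u_k$ and $\|u_k-u_{k-1}\|\le1$. Let $J$ be the rotation by $\pi/2$. Since $\|v_{k-1}^i\|\le k\tau$ and $\|\nabla f_i(x)\|\ge\|x\|/2$,
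$$-\langle Jz_k,u_k-u_{k-1}\rangle\ge2c\|z_k\|-4(k+1)/\gamma.$$

**STEP 2: An increasing quantity.** Define
$$U_k:=-\langle(J+cI)z_k,u_{k-1}\rangle,\qquad e_k:=\|z_k\|+\|u_k\|^2.$$
Then $U_0=0$, and $U_{k+1}-U_k=-\langle(J+cI)z_k,u_k-u_{k-1}\rangle+c\|u_k\|^2$. Therefore
$$U_{k+1}-U_k\ge ce_k-4(k+1)/\gamma,\qquad U_k\le2e_k(\sqrt{e_k}+1). \tag{14}$$

Let $\kappa:=c/56$ and $k_1:=\lceil\max\{1/\kappa,\ 16/(c\kappa^2\gamma)\}\rceil$. Choose $C_\delta$ so that the assumption on $x_0$ gives $\|z_0\|\ge2k_1^2$. Since $\|u_k\|\le k+1$, we have $\|z_k\|\ge k_1^2$ for $k<k_1$. By (14), $U_{k_1}\ge ck_1^3/2\ge4\kappa^3k_1^3$.

Suppose $U_k\ge4\kappa^3k^3$ for some $k\ge k_1$. Since $\kappa k\ge1$, the second inequality in (14) gives $e_k\ge\kappa^2k^2$. The first inequality then gives
$$U_{k+1}-U_k\ge\tfrac12c\kappa^2k^2=28\kappa^3k^2\ge4\kappa^3\big((k+1)^3-k^3\big).$$
By induction, $U_k\ge4\kappa^3k^3$ for all $k\ge k_1$. Finally, $U_k\le2k\|z_k\|$, so $\|x_k\|\ge2\kappa^3\gamma\tau k^2$ for all $k\ge k_1$. ∎
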